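\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathsf{E}}
\renewcommand{\Pr}{\mathsf{Pr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\tp}{\intercal}
\newcommand{\fin}{\hfill$\Box$}

\begin{document}
\title{From LQ-Consistent to Near-Optimal Event-triggered Control over a Shared Contention-based Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider independent linear Gaussian control loops that share a collision channel. Each scheduler must attempt a transmission with a prescribed probability $p$, whatever its own transmission history, and then finds the channel free with some probability $q$. Balaghiinaloo, Antunes, Mamduhi and Hirche showed that their combined event-triggered control (CETC) policy has a smaller LQG cost than purely stochastic transmission (PST). We strengthen this result in three ways, stated here for constant probabilities. First, whenever PST is mean square stable, a restarted threshold rule gains exactly $1/q$ times as much over PST as CETC does. Second, for plants of any order that meet the stability condition of PST, a finite-dimensional concave program gives a policy within any prescribed tolerance of the optimum over all such schedulers and all controllers. Here the scheduler and its controller share a random seed, and the size of the program is exponential in a truncation horizon. Third, for first-order plants and $p\leqslant 1/2$, the optimal network-induced cost equals, up to an absolute constant factor, the PST formula with the loss probability $1-pq$ replaced by $(1-p+p(1-q)^{1/3})^3$. An explicit scheduler meets this bound, whereas CETC can exceed it by an arbitrarily large factor.
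\end{abstract}

\section{Introduction}
Event-triggered control lets a sensor use the network when its data matter most. On a contention-based network, such as slotted ALOHA, this has a side effect. The traffic of a loop depends on its state, and collisions pass this dependence on to the other loops. Balaghiinaloo, Antunes, Mamduhi and Hirche~\cite{source} avoid the coupling by using \emph{tunable} schedulers, whose triggering probability given their own transmission history is prescribed. Their main result~\cite[Theorem~3]{source} is that the tunable CETC policy is \emph{LQ-consistent}: it has a smaller average quadratic cost than PST with the same probabilities, provided that PST is mean square stable. That theorem does not say how large the gain is, or how far CETC is from the best tunable policy.

\textit{Contributions:} We answer both questions, in three steps.
\begin{itemize}
\item We propose a policy of the same complexity as CETC whose error covariance is no larger at any time step, also for time-varying probabilities. For constant probabilities and stable PST, its gain over PST is exactly $1/q$ times that of CETC (Theorem~\ref{th:restart}).
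\item For constant probabilities and plants with $\varrho(A)^2(1-pq)<1$, we characterize the optimal cost over all tunable schedulers and all controllers, and construct exactly tunable policies that approach it. They use a random seed shared within the loop (Theorem~\ref{th:gibbs}).
\item For constant probabilities and isotropic loops, which include all first-order plants, we give an explicit policy with a closed-form cost bound. For $p\leqslant1/2$ we prove a lower bound of the same form for every tunable policy. For first-order plants the two bounds differ by an absolute constant factor (Theorem~\ref{th:closed}). No such guarantee holds for CETC (Corollary~\ref{cor:gap}).
\end{itemize}

\textit{Related work:} The closest results are~\cite{source} and its conference predecessor~\cite{cdc}, from which we take the model and both benchmarks. They build on stochastic thresholds, which keep the estimation error Gaussian on a lossless link~\cite{han} and give consistent single-loop policies~\cite{brunner}. Packet drops destroy this Gaussianity~\cite{xu}. In~\cite{ramesh}, event probabilities are prescribed as functions of the time since the last reception, and sufficient stability conditions are derived under an independence assumption on the busy channel. That work bounds the error by a more spread-out auxiliary distribution. Our third policy has a similar ingredient, but uses the auxiliary variable to make the transmission decisions. Optimal schedulers are known in single-loop problems where transmissions have a price~\cite{lipsa,soleymani}, and~\cite{hashemi} treats several loops with a central scheduler. These works do not impose tunability.

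We treat tunable scheduling as a causal optimal transport problem~\cite{backhoff}. The entropic smoothing behind Theorem~\ref{th:gibbs} is an established technique~\cite{ziebart,eckstein}. Our part is the reduction of the networked co-design problem to it. The exponent $n/(n+2)$ in Theorem~\ref{th:closed} arises from H\"older's inequality, as it does in quantization theory~\cite{zador}.

\textit{Organization:} Section~\ref{sec:problem} formulates the problem and Section~\ref{sec:dec} reduces it to a single loop. Section~\ref{sec:bench} recalls the benchmarks and Section~\ref{sec:policies} defines the new policies. The main results are in Section~\ref{sec:main}, followed by an example and conclusions in Sections~\ref{sec:example} and~\ref{sec:conclusion}. The proofs are in the Appendix.

\textit{Notation:} $\mathsf{N}(0,X)$ is a centered Gaussian law and $\mathsf{B}(p)$ a Bernoulli law. The norm of an $\mathsf{N}(0,I_n)$ vector has law $\chi_n$. We write $|\cdot|$ for the Euclidean norm, $\varrho(A)$ for the spectral radius, $X^+$ for the pseudo-inverse, $\preceq$ for the semidefinite order, and $a_{s:t}=(a_s,\dots,a_t)$.

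\section{Problem setting}\label{sec:problem}
There are $m\geqslant2$ loops. Loop $i$ has the dynamics and the cost
\begin{gather}
x^i_{k+1}=A_ix^i_k+B_iu^i_k+w^i_k,\qquad y^i_k=C_ix^i_k+v^i_k,\label{eq:plant}\\
J^i=\limsup_{T\to\infty}\frac1T\sum_{k=0}^{T-1}\E[x_k^{i\tp}Q_ix^i_k+u_k^{i\tp}R_iu^i_k].\label{eq:cost}
\end{gather}
We drop the index $i$ when only one loop is considered, and let $n$ be its order. The noises are independent white Gaussian sequences with zero means and covariances $W,V\succ0$. As in~\cite{source}, $Q\succeq0$, $R\succ0$, $(A,B)$ is controllable, and $(A,C)$ and $(A,Q^{1/2})$ are observable. A loop is mean square stable (MSS) if $\sup_k\E|x_k|^2<\infty$.

\subsection{Assumptions on the shared communication network}
Let $\delta^i_k\in\{0,1\}$ indicate that loop $i$ attempts a transmission at time $k$. The network is available to this loop if $\rho^i_k:=\prod_{j\ne i}(1-\delta^j_k)$ equals one, and $\sigma^i_k:=\delta^i_k\rho^i_k$ indicates success. Successful packets are delivered and acknowledged within the slot, and collided packets are lost. We count time $-1$ as a successful transmission. An \emph{epoch} starts just after a success and ends with the next one. The \emph{age} at time $k$ is the time elapsed since the last success before $k$.

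\subsection{Information structure}
The scheduler knows $y_{0:k}$, $u_{0:k-1}$ and its transmission history $\mathsf{T}_k=(\delta_{0:k-1},\sigma_{0:k-1})$. It runs the stationary Kalman filter, with gain $L$ and with predicted and filtered error covariances $\bar\Theta$ and $\Theta$. We take $x_0\sim\mathsf{N}(0,\bar\Theta)$, independent of the noises, and $\hat x_{0|-1}=0$. The innovations $y_k-C\hat x_{k|k-1}$ are then i.i.d.\ and unaffected by the policy, and $x_k-\hat x_{k|k}$ is independent of those up to time $k$. Put
\[
\nu_k:=L(y_k-C\hat x_{k|k-1})\sim\mathsf{N}(0,\Phi),\qquad \Phi=\bar\Theta-\Theta\neq0,\qquad \Gamma_t:=\sum_{j=0}^{t-1}A^j\Phi A^{j\tp}.
\]
A packet carries $\hat x_{k|k}$. The controller knows $\sigma_{0:k}$ and the packets received. Each loop also has an independent random seed, which its scheduler and controller may share. The initial state, the noises and the seed are the \emph{primitive variables} of a loop. Those of different loops are independent. A \emph{policy} is a scheduler together with a controller.

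For any policy define the predictor
\begin{equation}\label{eq:pred}
\bar x_{k|k}=\sigma_k\hat x_{k|k}+(1-\sigma_k)\bar x_{k|k-1},\qquad \bar x_{k+1|k}=A\bar x_{k|k}+Bu_k,\qquad \bar x_{0|-1}=0 .
\end{equation}
The error $e_k:=\hat x_{k|k}-\bar x_{k|k-1}$ satisfies $e_0=\nu_0$ and $e_{k+1}=(1-\sigma_k)Ae_k+\nu_{k+1}$.

\subsection{Required characteristics for the scheduling policies}
\begin{definition}\label{def:tun}(\textit{Tunable policy})
A policy is tunable with probabilities $p_k\in(0,1)$ if, when the loop is run against any fixed binary sequence $(\rho_k)$, its attempts are independent and $\delta_k\sim\mathsf{B}(p_k)$.\fin
\end{definition}
Lemma~\ref{lem:dec} shows that this is the requirement on the triggering probabilities in~\cite{source}. The following assumption holds throughout.
\begin{assumption}\label{ass}
Every loop $i$ uses a tunable policy with given probabilities $p^i_k$.\fin
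\end{assumption}
We write $q^i_k:=\prod_{j\neq i}(1-p^j_k)\in(0,1)$. When all probabilities are constant in time, we use $p$, $q$ and
\[
r:=1-q,\qquad \pi_0:=1-p,\qquad \pi_1:=p .
\]

\subsection{Problem statement}
Let $J^*$ be the infimum of~\eqref{eq:cost} over all tunable policies of a loop with the given probabilities. The controller may be nonlinear and may draw inferences from the absence of packets. We seek tunable policies that improve on CETC and whose cost is provably close to $J^*$.

\section{Decentralized cost decomposition}\label{sec:dec}
We first make the decoupling of the loops precise.
\begin{lemma}\label{lem:dec}
Assumption~\ref{ass} holds if and only if $\Pr(\delta^i_k=1|\mathsf{T}^i_k)=p^i_k$ for all $i$ and $k$. In that case the variables $\rho^i_k\sim\mathsf{B}(q^i_k)$, $k\geqslant0$, are independent of each other and of the primitive variables of loop $i$.\fin
\end{lemma}

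Let $P$ be the stabilizing solution of the control Riccati equation and
\[
\Lambda=B^\tp PB+R,\quad K=-\Lambda^{-1}B^\tp PA,\quad D=\Lambda^{1/2}K,\quad Y=D^\tp D,\quad J_0=\tr(PW)+\tr(Y\Theta).
\]
Here $J_0$ is the optimal cost with a perfect link, and we call $J-J_0$ the \emph{network-induced cost}. For square integrable inputs, the usual completion of squares gives
\begin{equation}\label{eq:squares}
\sum_{k<T}\E[x_k^\tp Qx_k+u_k^\tp Ru_k]+\E[x_T^\tp Px_T]=\E[x_0^\tp Px_0]+TJ_0+\sum_{k<T}\E|\Lambda^{1/2}(u_k-K\hat x_{k|k})|^2 .
\end{equation}
If the terms of the last sum are bounded, the loop is MSS because $A+BK$ is Schur. Then $J-J_0$ is the upper limit of their average. For the controller of~\cite{source},
\begin{equation}\label{eq:lin}
u_k=K\bar x_{k|k},
\end{equation}
these terms equal $\tr(YM_k)$, where $M_k:=\E[(1-\sigma_k)e_ke_k^\tp]$. We denote by $J^*_{lin}$ the infimum of the cost over the tunable policies that use~\eqref{eq:lin}.

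For constant probabilities, one epoch is described by the following object.
\begin{definition}\label{def:plan}(\textit{Plan})
A plan of length $N$ is a joint law of offsets $\xi=\xi_{1:N}$, each of the dimension of the input, vectors $\nu_{1:N}$ and bits $\delta_{1:N}$, such that
\begin{itemize}
\item each $\nu_t\sim\mathsf{N}(0,\Phi)$ is independent of $(\xi,\nu_{1:t-1},\delta_{1:t-1})$;
\item $\delta_1,\dots,\delta_N$ are independent and $\mathsf{B}(p)$.
\end{itemize}
With $z_t:=\sum_{l\leqslant t}A^{t-l}\nu_l$ and $\omega_t:=r^{\delta_1+\dots+\delta_t}$, its cost is $\sum_{t=1}^N\E[\omega_t|Dz_t-\xi_t|^2]$. The infimum of this cost over all plans is $S_N$, and the infimum over the plans with $\xi$ in a set $\Xi$ is $S_N(\Xi)$.\fin
\end{definition}
The weight $\omega_t$ is the probability that all attempts up to age $t$ collide. The offsets represent the deviations of the controller from~\eqref{eq:lin}.
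\begin{lemma}\label{lem:plan}
For constant probabilities and every $N$, we have $J^*\geqslant J_0+pq\,S_N$ and $J^*_{lin}\geqslant J_0+pq\,S_N(\{0\})$.\fin
\end{lemma}

\section{Purely stochastic and combined transmission policies}\label{sec:bench}
Both benchmarks use the controller~\eqref{eq:lin}. The PST policy draws $\delta_k\sim\mathsf{B}(p_k)$ independently of everything else. To describe CETC, define
\[
\tilde e_{k+1}=(1-\delta_k)A\tilde e_k+\nu_{k+1},\qquad
\Psi_{k+1}=(1-\delta_k)\kappa_kA\Psi_kA^\tp+\Phi,\qquad
\kappa_k=(1-p_k)^{2/\operatorname{rank}\Psi_k},
\]
with $\tilde e_0=\nu_0$ and $\Psi_0=\Phi$. Thus $\tilde e_k$ is the error accumulated since the last \emph{attempt}. The stochastic threshold rule of~\cite{han,brunner} is
\begin{equation}\label{eq:rule}
\delta_k=0\quad\text{with probability}\quad\exp\big(-\tfrac12(\kappa_k^{-1}-1)\,\tilde e_k^\tp\Psi_k^+\tilde e_k\big).
\end{equation}
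CETC applies~\eqref{eq:rule} if the last attempt succeeded, in which case $\tilde e_k=e_k$, and applies PST otherwise. For invertible $\Psi_k$ this is~\cite[Definitions~6 and~7]{source}. The pseudo-inverse and the rank extend it to singular $\Psi_k$. We label the two policies by $ps$ and $ce$.

\section{Proposed scheduling policies}\label{sec:policies}
\subsection{Restarted threshold policy}
CETC stops looking at the data after a collision, because $e_k$ is then no longer Gaussian. The error accumulated after the collision, however, can still be used.
\begin{definition}(\textit{Restarted policy})
The policy $re$ applies~\eqref{eq:rule} at every time step and uses the controller~\eqref{eq:lin}.\fin
\end{definition}

\subsection{Gibbs policy}
Let the probabilities be constant. Choose a horizon $N$, a number $\tau>0$ and a finite nonempty set $\Xi$ of offset sequences. Given $\phi:\{0,1\}^N\to\mathbb{R}$ and $\xi\in\Xi$, set $U^\xi_d\equiv-\phi(d)$ for binary words $d$ of length $N$. For a word $d$ of length $t-1<N$ and a bit $b$, define backwards
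\begin{equation}\label{eq:dp}
\begin{aligned}
H^\xi_{db}(z)&=r^{d_1+\dots+d_{t-1}+b}\,|Dz-\xi_t|^2+\E\,U^\xi_{db}(Az+\nu),\\
U^\xi_d(z)&=-\tau\log\textstyle\sum_{b}\pi_b\exp\big(-H^\xi_{db}(z)/\tau\big),
\end{aligned}
\end{equation}
where $\nu\sim\mathsf{N}(0,\Phi)$. With $\pi(d):=\prod_t\pi_{d_t}$, let
\begin{equation}\label{eq:dual}
g(\phi)=\sum_{d\in\{0,1\}^N}\pi(d)\phi(d)-\tau\log\Big(\frac1{|\Xi|}\sum_{\xi\in\Xi}\exp\big(-\E\,U^\xi_\emptyset(\nu)/\tau\big)\Big).
\end{equation}
\begin{definition}(\textit{Gibbs policy})
Let $\phi$ maximize $g$. At the start of each epoch, the policy $gi$ uses the shared seed to draw $\xi\in\Xi$ with probability proportional to $\exp(-\E\,U^\xi_\emptyset(\nu)/\tau)$. At age $t\leqslant N$, if $d$ lists the earlier decisions of the epoch, it sets $\delta_k=b$ with probability proportional to $\pi_b\exp(-H^\xi_{db}(e_k)/\tau)$, and applies $u_k=K\bar x_{k|k}+(1-\sigma_k)\Lambda^{-1/2}\xi_t$. At larger ages it uses PST and~\eqref{eq:lin}.\fin
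\end{definition}
For $\Xi=\{0\}$ the controller is~\eqref{eq:lin} and no seed has to be shared.

\subsection{Envelope policy}
Call a loop \emph{isotropic} if $\Phi\succ0$ and $A\Phi A^\tp=a^2\Phi$ for some $a\geqslant0$. Every first-order loop is isotropic, with $a=|A|$. For constant probabilities put
\begin{equation}\label{eq:mu}
\theta=\frac n{n+2},\qquad \mu=(1-p+p\,r^\theta)^{1/\theta},\qquad \gamma_b=(r^b/\mu)^\theta,\qquad s_b=\gamma_b^{-1/n},\qquad b\in\{0,1\}.
\end{equation}
Jensen's inequality gives $\mu<1-pq$. Since $1-2\theta/n=\theta$, we also have
\begin{equation}\label{eq:ident}
\pi_0\gamma_0+\pi_1\gamma_1=1,\qquad \pi_0s_0^2+\pi_1r\,s_1^2=\mu .
\end{equation}
Let $F$ be the distribution function of $\chi_n$, and let $F_*(x)=\sum_b\pi_bF(x/s_b)$. Let $G_x$ be the distribution function of $|v+Z|$, where $|v|=x$ and $Z\sim\mathsf{N}(0,I_n)$. Write $\varepsilon_k=|\Phi^{-1/2}e_k|$. The next policy does not track the distribution of the error. It maintains an upper bound $\psi_k\geqslant\varepsilon_k$ that has a scaled $\chi_n$ law after any number of collisions.
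\begin{definition}(\textit{Envelope policy})
The policy $en$ uses~\eqref{eq:lin}, starts from $\psi_0=\varepsilon_0$ and $\Sigma_0=1$, and repeats the following steps.
\begin{enumerate}
\item Compute $\eta_k=F_*^{-1}\big(F(\psi_k/\sqrt{\Sigma_k})\big)$.
\item Set $\delta_k=1$ with probability $pF'(\eta_k/s_1)/\big(s_1F_*'(\eta_k)\big)$.
\item With $x=(1-\sigma_k)a\,\varepsilon_k$ and $x'=(1-\sigma_k)a\sqrt{\Sigma_k}\,\eta_k$, set
$\Sigma_{k+1}=(1-\sigma_k)a^2s_{\delta_k}^2\Sigma_k+1$ and $\psi_{k+1}=G_{x'}^{-1}\big(G_x(\varepsilon_{k+1})\big)$.\fin
\end{enumerate}
\end{definition}

\section{Main results}\label{sec:main}
The first theorem strengthens~\cite[Theorem~3]{source} directly. Call a loop \emph{nondegenerate} if $DA^j\Phi\neq0$ for some $j\geqslant0$. For a degenerate loop $De_k=0$, so every scheduler has cost $J_0$ under~\eqref{eq:lin} and no strict comparison is possible.

\begin{theorem}\label{th:restart}
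The restarted policy is tunable, and $M^{re}_k\preceq M^{ce}_k\preceq M^{ps}_k$ for all $k$. Suppose that the loop is MSS under PST. Then it is MSS under the restarted policy, and the following statements hold.
\begin{itemize}
\item[(i)] If the loop is nondegenerate and all $p^j_k$ are bounded away from $0$ and $1$, then $J_{re}<J_{ce}<J_{ps}$.
\item[(ii)] If the probabilities are constant, then $J_{ps}-J_{re}=\dfrac1q\,(J_{ps}-J_{ce})$.\fin
\end{itemize}
\end{theorem}
For the choice $p=1/m$ in all loops, the factor $1/q$ is $2$ for two loops and tends to $\mathrm{e}$ as $m$ grows. The next theorem passes from consistency to optimality.

\begin{theorem}\label{th:gibbs}
Let the probabilities be constant and $\varrho(A)^2(1-pq)<1$. Then $g$ is concave and attains its maximum, and the Gibbs policy is tunable and makes the loop MSS. There are $c<\infty$ and $\zeta\in(0,1)$, independent of $N$, $\tau$ and $\Xi$, such that
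\begin{equation}\label{eq:gibbs}
J_{gi}\leqslant J_0+pq\big(S_N(\Xi)+\tau\log(2^N|\Xi|)\big)+c\,\zeta^N .
\end{equation}
Moreover, $J^*=J_0+pq\lim_{N\to\infty}S_N$, and for every $\epsilon>0$ the parameters can be chosen so that $J_{gi}\leqslant J^*+\epsilon$. For $\Xi=\{0\}$ we have $J_{gi}\leqslant J^*_{lin}+pq\,\tau N\log2+c\,\zeta^N$.\fin
\end{theorem}
The spectral condition is the one given for PST in~\cite[Lemma~1]{source}. The last theorem does not need it.

\begin{theorem}\label{th:closed}
Let the probabilities be constant and the loop isotropic, with $a^2\mu<1$.
\begin{itemize}
\item[(i)] The envelope policy is tunable, makes the loop MSS, and
\[
J_{en}-J_0\leqslant\tr(Y\Phi)\,\frac{\mu}{1-a^2\mu}.
\]
\item[(ii)] There is $c_n>0$, depending only on $n$, such that for $p\leqslant1/2$,
\[
J^*-J_0\geqslant c_n\,\lambda_{\min}(Y\Phi)\,\frac{\mu}{1-a^2\mu}.
\]
\end{itemize}
In particular, for $n=1$ and $p\leqslant 1/2$, the network-induced cost of the envelope policy is within an absolute constant factor of the optimum.\fin
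\end{theorem}
For an isotropic loop with $a^2(1-pq)<1$, we have $J_{ps}-J_0=\tr(Y\Phi)(1-pq)/(1-a^2(1-pq))$. The envelope policy therefore performs at least as well as PST would on a link with the smaller loss probability $\mu$. On the other hand, Theorem~\ref{th:restart}(ii) and $J_{re}\geqslant J_0$ give $J_{ce}-J_0\geqslant(1-q)(J_{ps}-J_0)$. Together these yield the following.

\begin{corollary}\label{cor:gap}
For constant probabilities and an isotropic loop with $a^2(1-pq)<1$,
\[
J_{ce}-J_0\geqslant(1-q)\,\frac{1-a^2\mu}{1-a^2(1-pq)}\,(J_{en}-J_0).
\]
For fixed $p$ and $q$, the factor on the right tends to infinity as $a^2\uparrow1/(1-pq)$.\fin
\end{corollary}

\begin{remark}
The program~\eqref{eq:dual} has $2^N$ variables and involves $n$-dimensional integrals, so Theorem~\ref{th:gibbs} makes no claim of computational efficiency. The constant $c_n$ that our proof yields is very small. Its value lies in being uniform in the plant, in $p\leqslant1/2$ and in $q$.
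\end{remark}

\section{Numerical example}\label{sec:example}
Consider a first-order loop in a network of two users with $p=q=1/2$, so that $\mu\approx0.7214$. Recursion~\eqref{eq:rec} in the Appendix gives
\[
\frac{J_{ps}-J_0}{Y\Phi}=\frac{3/4}{1-3a^2/4},\qquad
\frac{J_{ps}-J_{re}}{Y\Phi}=\frac{3/16}{(1-a^2/8)(1-3a^2/4)}.
\]
Table~\ref{tab} evaluates these formulas, Theorem~\ref{th:restart}(ii) and Theorem~\ref{th:closed}(i). The first row is the plant simulated in~\cite{source}. There, CETC removes about $14\%$ of the network-induced cost of PST and the restarted policy about $28\%$. As $a^2\uparrow4/3$, the first three costs diverge while the bound for the envelope policy stays below $19$.

\begin{table}[h]
\centering
\caption{Normalized network-induced cost $(J-J_0)/(Y\Phi)$.}\label{tab}
\begin{tabular}{c|cccc}
$a$ & PST & CETC & Restarted & Envelope (upper bound)\\ \hline
$0.90$ & $1.91$ & $1.65$ & $1.38$ & $1.74$\\
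$1.10$ & $8.11$ & $6.91$ & $5.72$ & $5.68$\\
$1.15$ & $92.3$ & $78.5$ & $64.7$ & $15.7$
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}
A loop can do considerably better than CETC without changing the traffic that the other loops see. For constant probabilities, and under the stability condition of PST, restarting the stochastic threshold multiplies the gain by $1/q$, and the optimal tunable cost can be approached for plants of any order. For first-order plants and $p\leqslant1/2$, we determined the optimal network-induced cost in closed form up to an absolute constant factor. We have not obtained such a formula for general multivariable plants.

\appendix
\subsection{Proof of Lemma~\ref{lem:dec}}
Fix the attempts $d$ of all loops before time $k$. They determine the local history $\mathsf{t}^j$ of every loop $j$. Let $E^j$ be the event that loop $j$, run in isolation with the acknowledgments in $\mathsf{t}^j$, makes the attempts in $\mathsf{t}^j$. This event involves only the primitive variables of loop $j$. By induction on time, the network produces $d$ exactly on $\bigcap_jE^j$.

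Hence, given $d$, the primitive variables of different loops remain independent, and $\Pr(\delta^j_k=1|d)$ is the conditional probability of an attempt in the isolated run. It depends only on $\mathsf{t}^j$, so it equals $\Pr(\delta^j_k=1|\mathsf{T}^j_k=\mathsf{t}^j)$. Under Assumption~\ref{ass} its value is $p^j_k$. Conversely, suppose that its value is always $p^j_k\in(0,1)$. By induction every $d$ then has positive probability. Since $m\geqslant2$, so does every local history, and Definition~\ref{def:tun} holds.

Finally, given $d$ and the primitive variables of loop $i$, the attempts $\delta^j_k$, $j\neq i$, are independent and $\mathsf{B}(p^j_k)$. So $\rho^i_k\sim\mathsf{B}(q^i_k)$ is independent of these primitive variables and $\rho^i_{0:k-1}$.

\subsection{Proof of Lemma~\ref{lem:plan}}
Take a tunable policy with $J<\infty$ and fix $s\geqslant0$. Run the loop with the true $\rho_{0:s-1}$, followed by $\rho_s=1$ and then zeros, and condition on $\delta_s=1$. In this modified run the controller receives nothing after time $s$. Therefore the offsets
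\[
\xi_t=\Lambda^{1/2}(u_{s+t}-K\bar x_{s+t|s+t}),\qquad 1\leqslant t\leqslant N,
\]
are determined by the seed and the data up to time $s$. By causality and Definition~\ref{def:tun}, these offsets, $\nu_{s+1:s+N}$ and $\delta_{s+1:s+N}$ form a plan, with $z_t=e_{s+t}$.

The true run has $\sigma_s=1$ and $\sigma_{s+1:s+t}=0$ exactly when $\delta_s=\rho_s=1$ and the true channel is busy at every attempt of the modified run in $s+1,\dots,s+t$. The two runs then coincide up to time $s+t$. By Lemma~\ref{lem:dec},
\begin{equation}\label{eq:epoch}
\E\big[|\Lambda^{1/2}(u_{s+t}-K\hat x_{s+t|s+t})|^2\,\mathbf{1}\{\sigma_s=1,\ \sigma_{s+1:s+t}=0\}\big]=pq\,\E[\omega_t|Dz_t-\xi_t|^2].
\end{equation}
For fixed $s+t$ these events are disjoint. Summing over $t\leqslant N$ and $s<T-N$ shows that the last sum in~\eqref{eq:squares} is at least $(T-N)pq\,S_N$.

Since $(A,Q^{1/2})$ is observable and $R\succ0$, $\E|x_T|^2$ is at most a constant times one plus the sum of the expected stage costs at times $T,\dots,T+n-1$. As $J<\infty$, it is bounded along a subsequence. Dividing~\eqref{eq:squares} by $T$ along this subsequence gives $J\geqslant J_0+pq\,S_N$. Under~\eqref{eq:lin} the offsets vanish, which gives the second bound.

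\subsection{Proof of Theorem~\ref{th:restart}}
Let $\ell_k\geqslant-1$ be the time of the last attempt before $k$, and let $\iota_k$ indicate that~\eqref{eq:rule} is used at time $k$. Then $\iota_k$ equals $0$, $\rho_{\ell_k}$ and $1$ for the policies $ps$, $ce$ and $re$, respectively. In each case it is constant between attempts.

Fix the availability sequence and condition on $\delta_{0:k-1}$. We claim that if $\iota_k=1$, then $\tilde e_k\sim\mathsf{N}(0,\Psi_k)$ and $\tilde e_k$ is independent of $e_k-\tilde e_k$. The difference $e_k-\tilde e_k$ is determined at time $\ell_k$, whereas $\tilde e_k$ and the decisions after $\ell_k$ involve only later innovations and random numbers. This gives the independence. The law is correct at time $\ell_k+1$. Multiplying $\mathsf{N}(0,\Psi_k)$ by the probability in~\eqref{eq:rule} gives the measure $(1-p_k)\mathsf{N}(0,\kappa_k\Psi_k)$. This continues the induction and also proves tunability.

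Rule~\eqref{eq:rule} is even in $\tilde e_k$, so the cross terms vanish and
\[
\E[(\delta_k-p_k)e_ke_k^\tp]=\E[\iota_k\Delta_k],\qquad \Delta_k:=(1-p_k)(1-\kappa_k)\Psi_k\succeq0 .
\]
Since $\rho_k$ is independent of $(\delta_k,e_k)$, we obtain, with $M_{-1}=0$,
\begin{equation}\label{eq:rec}
M_k=\E[(1-q_k\delta_k)e_ke_k^\tp]=(1-p_kq_k)(AM_{k-1}A^\tp+\Phi)-q_k\E[\iota_k\Delta_k].
\end{equation}
The matrix $\Delta_k$ is a function of $\ell_k$. Under all three policies the attempts have the same law and are independent of the availability sequence. Hence $\E[\iota_k\Delta_k]$ equals $0$, $\E[q_{\ell_k}\Delta_k]$ and $\E[\Delta_k]$, respectively, where $q_{-1}:=1$.

Thus $M^{ps}_k-M^{ce}_k$ and $M^{ce}_k-M^{re}_k$ both solve $X_k=(1-p_kq_k)AX_{k-1}A^\tp+I_k$, with the inputs
\[
I_k=q_k\E[q_{\ell_k}\Delta_k]\succeq0\qquad\text{and}\qquad I_k=q_k\E[(1-q_{\ell_k})\Delta_k]\succeq0 .
\]
This proves the ordering. Under PST, $\bar x_{k|k}$ is the conditional mean of $x_k$, so $M^{ps}_k\preceq\E[x_kx_k^\tp]$. If PST is MSS, all three sequences $M_k$ are therefore bounded and all three policies are MSS.

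(i) For $k\geqslant1$, the event $\ell_k=k-1$ has probability $p_{k-1}$, and on it $\Psi_k=\Phi$ and $\kappa_k\leqslant(1-p_k)^{2/n}$. So both inputs dominate a fixed positive multiple of $\Phi$. Choose $j$ with $DA^j\Phi\neq0$. For all $k>j$, $\tr(YX_k)$ is at least a fixed positive multiple of $\tr(YA^j\Phi A^{j\tp})>0$. Both inequalities are therefore strict.

(ii) The matrix $(M^{ps}_k-M^{ce}_k)-q(M^{ps}_k-M^{re}_k)$ solves the same recursion with
\[
0\preceq I_k=q(1-q)\E[\mathbf{1}\{\ell_k=-1\}\Delta_k]\preceq(1-p)^k\Gamma_{k+1}.
\]
Since $A^{k-l}\Gamma_{l+1}A^{(k-l)\tp}\preceq\Gamma_{k+1}$ and $1-p<1-pq$, this matrix lies between $0$ and a constant times $(1-pq)^k\Gamma_{k+1}$. The sequence $M^{ps}_k=\sum_{j\leqslant k}(1-pq)^{j+1}A^j\Phi A^{j\tp}$ is bounded, so it converges, and exchanging sums shows that $\sum_k(1-pq)^k\Gamma_{k+1}$ converges too. Hence $M^{ce}_k=qM^{re}_k+(1-q)M^{ps}_k+o(1)$, and $J_{ce}=qJ_{re}+(1-q)J_{ps}$.

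\subsection{Proof of Theorem~\ref{th:gibbs}}
\textit{Upper bound on $g$.} The soft minimum in~\eqref{eq:dp} and~\eqref{eq:dual} is concave and increasing in its arguments. By backward induction, $g$ is concave in $\phi$. Take a plan with offsets in $\Xi$. Use $U^\xi_d\leqslant H^\xi_{db}-\tau\log\pi_b$ with $d=\delta_{1:t-1}$ and $b=\delta_t$, evaluate at $z_t$, and take expectations. Since $\nu_{t+1}$ is independent of the past and $-\E\log\pi_{\delta_t}\leqslant\log2$,
\[
\E\,U^\xi_{\delta_{1:t-1}}(z_t)\leqslant\E[\omega_t|Dz_t-\xi_t|^2]+\E\,U^\xi_{\delta_{1:t}}(z_{t+1})+\tau\log2 .
\]
For $t=N$ the middle term is $-\sum_d\pi(d)\phi(d)$. Summing over $t$ and bounding the soft minimum over $\xi$ in the same way gives
\begin{equation}\label{eq:weak}
g(\phi)\leqslant S_N(\Xi)+\tau\log(2^N|\Xi|)\qquad\text{for all }\phi .
\end{equation}
The same computation with a deterministic word gives $g(\phi)\leqslant\sum_d\pi(d)\phi(d)-\max_d\phi(d)+\text{const}$. Adding a constant to $\phi$ does not change $g$, and on the subspace $\sum_d\pi(d)\phi(d)=0$ this bound tends to $-\infty$ as $|\phi|\to\infty$. So a maximizer exists.

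\textit{Tunability.} Run the Gibbs policy through an epoch in which all attempts collide. Differentiating~\eqref{eq:dp} backwards shows that $-\partial U^\xi_d(z)/\partial\phi(d')$ is the probability of ending with the word $d'$ when starting from $(d,z)$. These derivatives are bounded, so differentiation under the expectation is allowed. Hence
\[
\partial g/\partial\phi(d')=\pi(d')-\Pr(\delta_{1:N}=d').
\]
At a maximizer this vanishes, so the attempts in this run are i.i.d.\ $\mathsf{B}(p)$, including those after age $N$. Against a fixed availability sequence, an epoch follows such a run up to a stopping time of the attempts, and the next epoch uses fresh innovations and random numbers. The policy is therefore tunable.

\textit{Cost.} A soft minimum equals the mean of its arguments under the Gibbs weights plus $\tau$ times a relative entropy, so it is at least that mean. Applying this at every stage, and using that $\delta_{1:N}$ has law $\pi$, gives $\sum_{t\leqslant N}\E[\omega_t|Dz_t-\xi_t|^2]\leqslant g(\phi)$.

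After age $N$ the policy is PST and $\xi_t=0$. So, for $j\geqslant1$,
\[
\E[\omega_{N+j}|z_{N+j}|^2]\leqslant(1-pq)^j\big(\|A^j\|^2\,\E[\omega_N|z_N|^2]+(1-pq)^N\tr\Gamma_j\big).
\]
Since $0\leqslant\omega_N\leqslant1$ and $z_N\sim\mathsf{N}(0,\Gamma_N)$, H\"older's inequality gives, for each $l>1$,
\[
\E[\omega_N|z_N|^2]\leqslant c(l)\,(1-pq)^{N(1-1/l)}\tr\Gamma_N .
\]
By the spectral condition, this decays geometrically in $N$ when $l$ is large, and the sum over $j$ converges. Hence $\sum_{t>N}\E[\omega_t|Dz_t|^2]\leqslant c\,\zeta^N$.

By~\eqref{eq:epoch}, the terms of the last sum in~\eqref{eq:squares} converge to $pq\sum_{t\geqslant1}\E[\omega_t|Dz_t-\xi_t|^2]$, the contribution of the initial epoch tending to zero. With~\eqref{eq:weak}, this proves MSS and~\eqref{eq:gibbs}.

\textit{Optimality.} A plan of finite cost has square integrable offsets, because $\omega_t\geqslant r^N$. Rounding them to a finite grid gives another plan, whose cost is arbitrarily close when the grid is large and fine. So $\inf_\Xi S_N(\Xi)=S_N$. Choosing first $N$, then $\Xi$, and then $\tau$, the remaining claims follow from~\eqref{eq:gibbs} and Lemma~\ref{lem:plan}.

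\subsection{Proof of Theorem~\ref{th:closed}(i)}
After a change of coordinates, $\Phi=I$ and $A$ is $a$ times an orthogonal matrix. The function $x\mapsto F(x^{1/n})$ is concave, since its derivative is proportional to $\exp(-x^{2/n}/2)$. Jensen's inequality and~\eqref{eq:ident} give
\[
F_*(x)=\textstyle\sum_b\pi_bF\big((\gamma_bx^n)^{1/n}\big)\leqslant F(x).
\]
Fix the availability sequence, so that $\Sigma_k$ is a function of $\delta_{0:k-1}$. We show by induction that $\psi_k\geqslant\varepsilon_k$ and that, given $\delta_{0:k-1}$, $\psi_k/\sqrt{\Sigma_k}$ has law $\chi_n$. Both statements hold for $k=0$.

Assume them at time $k$. Then $\eta_k$ has distribution function $F_*$, and $F_*\leqslant F$ gives $\sqrt{\Sigma_k}\,\eta_k\geqslant\psi_k\geqslant\varepsilon_k$. Step~2 draws the label of the mixture $F_*$ from its posterior. Hence $\delta_k\sim\mathsf{B}(p)$ given $\delta_{0:k-1}$, which proves tunability, and $\eta_k/s_{\delta_k}$ has law $\chi_n$ given $\delta_{0:k}$.

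In Step~3 we have $x'\geqslant x$. The noncentral $\chi$ law is stochastically increasing in its parameter, so $G_{x'}\leqslant G_x$ and $\psi_{k+1}\geqslant\varepsilon_{k+1}$. The variable $G_x(\varepsilon_{k+1})$ is uniform and independent of everything up to time $k$. So $\psi_{k+1}$ has conditional distribution function $G_{x'}$. Given $\delta_{0:k}$, $x'$ is distributed as the norm of an $\mathsf{N}(0,(\Sigma_{k+1}-1)I)$ vector. Therefore $\psi_{k+1}$ is distributed as the norm of an $\mathsf{N}(0,\Sigma_{k+1}I)$ vector, which completes the induction.

Now average over the availability sequence. The variables $\Sigma_k$, $\delta_k$ and $\rho_k$ are independent, so by~\eqref{eq:ident},
\[
\tr M_k\leqslant n\,\E[(1-\sigma_k)s_{\delta_k}^2\Sigma_k]=n\mu\,\E\Sigma_k,\qquad \E\Sigma_{k+1}=a^2\mu\,\E\Sigma_k+1 .
\]
The scheduler uses only the norms of the errors. By induction, the direction of $e_k$ is uniform and independent of these norms and of the decisions up to time $k$. So $M_k$ is a multiple of $I$, and $M_k\preceq\mu(1-a^2\mu)^{-1}I$. The claim follows from~\eqref{eq:squares}.

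\subsection{Proof of Theorem~\ref{th:closed}(ii)}
The controller may use a different offset at each age, and the scheduler may correlate its attempts with these offsets. The next lemma handles this by treating many ages together. In this subsection, $c,c_1,c_2,\dots$ are positive constants that depend only on $n$.

\begin{lemma}\label{lem:key}
Let $p\leqslant1/2$, let $\delta_1,\delta_2,\dots$ be i.i.d.\ $\mathsf{B}(p)$, and put $\Pi_t=\prod_{l\leqslant t}\gamma_{\delta_l}$. Let $Z\sim\mathsf{N}(0,I_n)$ be independent of a random sequence $(o_t)$ in $\mathbb{R}^n$. The bits may depend on $Z$ and $(o_t)$ in any way. Then, for all integers $1\leqslant s\leqslant4/(pq)$ and $T\geqslant1$,
\[
\sum_{t=s}^{s+T-1}\E\big[\Pi_t^{1/\theta}|Z-o_t|^2\big]\geqslant cT .
\]
\fin
\end{lemma}

\textit{Proof.} Let $\gamma=\gamma_{\delta_1}$. Since $\mu^\theta\geqslant1-p\geqslant1/2$, we have $0<\gamma\leqslant2$. Its mean is one and its variance is
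\[
\alpha=p(1-p)(1-r^\theta)^2\mu^{-2\theta},\qquad 0<\alpha\leqslant2pq\leqslant1 .
\]
From $|\gamma-1|\leqslant1$ and $(1-\sqrt\gamma)^2\geqslant(1-\gamma)^2/6$ we get
\[
\E\gamma^2=1+\alpha,\qquad \E\gamma^3\leqslant1+4\alpha,\qquad \E\sqrt\gamma=1-\tfrac12\E(1-\sqrt\gamma)^2\leqslant1-\alpha/12 .
\]
Split the range of summation into residue classes modulo $h=\lceil17/\alpha\rceil\leqslant18/\alpha$. Consider one class with $I\geqslant1$ elements, and denote the corresponding values of $\Pi_t$ and $o_t$ by $X_i$ and $v_i$, $0\leqslant i<I$. It suffices to prove
\[
S:=\sum_{i<I}\E\big[X_i^{1/\theta}|Z-v_i|^2\big]\geqslant cI .
\]
The first time in the class is at most $s+h\leqslant26/\alpha$, so $\E X_0=1$ and $\E X_0^3\leqslant\mathrm{e}^{104}$. The ratios $X_i/X_{i-1}$ are i.i.d.\ with mean one and independent of $X_0$. With $\ell:=4\mathrm{e}^{18}$, they satisfy
\begin{equation}\label{eq:ratios}
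\E(X_i/X_{i-1})^{1/2}\leqslant\mathrm{e}^{-17/12}<1/4,\qquad \E(X_i/X_{i-1})^2\leqslant\ell/4 .
\end{equation}

\textit{Step 1: the first term.} By the Paley--Zygmund inequality, $\Pr(X_0\geqslant1/2)$ is at least an absolute positive constant. The vector $Z-v_0$ has density at most one, so it falls in a small enough fixed ball around the origin with at most half that probability. Hence $S\geqslant c_1$.

\textit{Step 2: peak events.} Let $E_i$ be the event that
\[
1<X_i/X_l\leqslant\ell^{\,i-l}\ \text{ for all }0\leqslant l<i,\qquad\text{and}\qquad X_l\leqslant X_i\ \text{ for all }i<l<I .
\]
On $E_i$, the index $i$ is the first maximizer of the sequence, so these events are disjoint. If $O$ is a product of $j$ ratios, then~\eqref{eq:ratios} shows that each of
\[
\E[O\,\mathbf{1}\{O\leqslant1\}],\qquad \E[O\,\mathbf{1}\{O>\ell^j\}],\qquad \Pr(O>1)
\]
is at most $4^{-j}$. Since $\sum_{j\geqslant1}4^{-j}=1/3$, union bounds and the independence of the ratios give
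\begin{equation}\label{eq:peak}
\E[X_i\mathbf{1}_{E_i}]\geqslant(1-2/3)(1-1/3)=2/9 .
\end{equation}

\textit{Step 3: a maximal inequality.} Put $\lambda=\ell^{-1/\theta}$ and
\[
f_0(z)=1+|z-v_0|^2,\qquad f_i(z)=\lambda f_{i-1}(z)+(1-\lambda)|z-v_i|^2 .
\]
Then $f_i(z)=|z-\bar v_i|^2+b_i^2$, where $\bar v_i$ and $b_i>0$ depend only on $v_{0:i}$. Evaluating $\lambda f_{i-1}\leqslant f_i$ at $\bar v_i$ gives $|\bar v_i-\bar v_{i-1}|^2+b_{i-1}^2\leqslant b_i^2/\lambda$. Therefore
\[
f_{i-1}(z)-f_i(z)\leqslant2|z-\bar v_i|\,|\bar v_i-\bar v_{i-1}|+b_i^2/\lambda\leqslant3b_i\sqrt{f_i(z)}/\lambda .
\]
By the convexity of $x\mapsto x^{-n/2}$,
\[
f_i(z)^{-n/2}-f_{i-1}(z)^{-n/2}\leqslant\frac{3n}{2\lambda}\,\frac{b_i}{(|z-\bar v_i|^2+b_i^2)^{(n+1)/2}} .
\]
The integral of the right side over $\mathbb{R}^n$ is finite and, by scaling, does not depend on $\bar v_i$ or $b_i$. Moreover, $f_0\geqslant1$, and $Z$ has density at most one given $(v_i)$. Summing the increments yields
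\begin{equation}\label{eq:max}
\E\max_{i<I}f_i(Z)^{-n/2}\leqslant c_2I .
\end{equation}

\textit{Step 4: H\"older's inequality.} On $E_i$ we have $\lambda^{i-l}X_i^{1/\theta}\leqslant X_l^{1/\theta}$ for $l\leqslant i$, and so
\[
X_i^{1/\theta}f_i(Z)\leqslant X_0^{1/\theta}+\sum_{l<I}X_l^{1/\theta}|Z-v_l|^2 .
\]
Since $n(1-\theta)/2=\theta$, we can write $X_i=(X_i^{1/\theta}f_i(Z))^\theta(f_i(Z)^{-n/2})^{1-\theta}$. Using~\eqref{eq:peak}, the disjointness of the $E_i$, H\"older's inequality and~\eqref{eq:max},
\[
\tfrac29I\leqslant\E\sum_{i<I}X_i\mathbf{1}_{E_i}\leqslant\big(\E X_0^{1/\theta}+S\big)^\theta(c_2I)^{1-\theta}.
\]
As $1/\theta\leqslant3$, this gives $S+\mathrm{e}^{104}\geqslant c_3I$. By Step~1, $S\geqslant c_3I/(1+\mathrm{e}^{104}/c_1)$, which proves the lemma.

\medskip
We return to the theorem, again in coordinates with $\Phi=I$. We may assume $Y\succ0$, since otherwise the claim is $J^*\geqslant J_0$, which follows from Lemma~\ref{lem:plan}. For any plan, $o_t:=Y^{-1}D^\tp\xi_t$ satisfies $|Dz_t-\xi_t|^2\geqslant\lambda_{\min}(Y)|z_t-o_t|^2$. Put
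\[
\beta=a^2\mu<1,\qquad V_t=\sum_{j<t}a^{2j},\qquad t_0=\lceil1/(pq)\rceil,\qquad \Omega_N=\sum_{t\leqslant N}\E[\omega_t|z_t-o_t|^2].
\]
We have $\omega_t=\mu^t\Pi_t^{1/\theta}$ and $z_t\sim\mathsf{N}(0,V_tI)$, and $\xi,\nu_1,\dots,\nu_N$ are mutually independent. Also $2t_0\leqslant4/(pq)$. Since $\mu\geqslant(1-pq)^3\geqslant4^{-3pq}$, we have $\mu^t\geqslant4^{-12}$ for $t\leqslant2t_0$. Let $N\geqslant2t_0$ and distinguish two cases.

\textit{Case $\beta^{t_0}\leqslant1/2$.} Then $1/(1-\beta)\leqslant2\sum_{j<t_0}\beta^j\leqslant2V_{t_0}$. For each $t_0\leqslant t<2t_0$, apply Lemma~\ref{lem:key} with $s=t$, $T=1$ and $Z=z_t/\sqrt{V_t}$. This gives
\[
\Omega_N\geqslant4^{-12}c\,t_0V_{t_0}\geqslant c_4\,t_0/(1-\beta).
\]

\textit{Case $\beta^{t_0}>1/2$.} Then $a>0$ and $V_{t_0}\geqslant t_0/2$. Let $Z=z_{t_0}/\sqrt{V_{t_0}}$. For $t\geqslant t_0$ we can write $z_t-o_t=\sqrt{V_{t_0}}\,A^{t-t_0}(Z-o'_t)$. The sequence $(o'_t)$ is a function of $\xi$ and $\nu_{t_0+1:N}$, so it is independent of $Z$. Hence
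\[
\Omega_N\geqslant V_{t_0}\mu^{t_0}\sum_{t=t_0}^N\beta^{t-t_0}\,\E\big[\Pi_t^{1/\theta}|Z-o'_t|^2\big]\geqslant c_4\,t_0\sum_{j=0}^{N-t_0}\beta^j .
\]
The last step uses Lemma~\ref{lem:key} for all partial sums and summation by parts, the weights $\beta^j$ being decreasing.

In both cases $c_4=4^{-12}c/2$ and the bound holds for every plan. Since $pq\,t_0\geqslant1$, letting $N\to\infty$ in Lemma~\ref{lem:plan} gives $J^*-J_0\geqslant c_4\lambda_{\min}(Y)/(1-\beta)$. The eigenvalues of $Y\Phi$ do not depend on the coordinates and $\mu\leqslant1$, so the proof is complete.

\begin{thebibliography}{13}
\bibitem{source} M.~Balaghiinaloo, D.~J. Antunes, M.~H. Mamduhi, and S.~Hirche, ``Decentralized LQ-consistent event-triggered control over a shared contention-based network,'' \emph{IEEE Transactions on Automatic Control}, vol.~67, pp.~1430--1437, 2022. Statement numbers refer to arXiv:1910.04582.
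\bibitem{cdc} M.~H. Balaghi~I., D.~J. Antunes, M.~H. Mamduhi, and S.~Hirche, ``A decentralized consistent policy for event-triggered control over a shared contention-based network,'' in \emph{IEEE Conference on Decision and Control}, 2018, pp.~1719--1724.
\bibitem{han} D.~Han, Y.~Mo, J.~Wu, S.~Weerakkody, B.~Sinopoli, and L.~Shi, ``Stochastic event-triggered sensor schedule for remote state estimation,'' arXiv:1402.0599, 2014.
\bibitem{brunner} F.~D. Brunner, D.~Antunes, and F.~Allg\"ower, ``Stochastic thresholds in event-triggered control: A consistent policy for quadratic control,'' \emph{Automatica}, vol.~89, pp.~376--381, 2018.
\bibitem{xu} L.~Xu, Y.~Mo, and L.~Xie, ``Remote state estimation with stochastic event-triggered sensor schedule in the presence of packet drops,'' arXiv:1810.03310, 2018.
\bibitem{ramesh} C.~Ramesh, H.~Sandberg, and K.~H. Johansson, ``Stability analysis and design of a network of event-based systems,'' arXiv:1401.5004, 2014.
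\bibitem{lipsa} G.~M. Lipsa and N.~C. Martins, ``Remote state estimation with communication costs for first-order LTI systems,'' \emph{IEEE Transactions on Automatic Control}, vol.~56, 2011.
\bibitem{soleymani} T.~Soleymani, M.~Assaad, and J.~S. Baras, ``Remote state estimation over unreliable channels with unreliable feedback: Strategies and limits,'' arXiv:2501.13192, 2025.
\bibitem{hashemi} Z.~Hashemi and D.~Maity, ``Multi-agent event-triggered LQG control under shared communication constraints,'' arXiv:2609.21974, 2026.
\bibitem{backhoff} J.~Backhoff, M.~Beiglb\"ock, Y.~Lin, and A.~Zalashko, ``Causal transport in discrete time and applications,'' \emph{SIAM Journal on Optimization}, vol.~27, 2017.
\bibitem{ziebart} B.~D. Ziebart, J.~A. Bagnell, and A.~K. Dey, ``Modeling interaction via the principle of maximum causal entropy,'' in \emph{International Conference on Machine Learning}, 2010.
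\bibitem{eckstein} S.~Eckstein and G.~Pammer, ``Computational methods for adapted optimal transport,'' \emph{Annals of Applied Probability}, vol.~34, 2024.
\bibitem{zador} P.~L. Zador, ``Asymptotic quantization error of continuous signals and the quantization dimension,'' \emph{IEEE Transactions on Information Theory}, vol.~28, 1982.
\end{thebibliography}
\end{document}
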